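\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Open Question}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Colorings of Arbitrary Set Systems via Fourier Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoberg and Rothvoss used Fourier analysis to show that random set systems with $m$ sets and $n\gg m^2\log m$ elements have discrepancy at most $1$, provided they are not too sparse. They suggested that the method might apply to arbitrary set systems. We show that it does, with $n$ almost linear in $m$.

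First we give a deterministic decay condition on the Fourier transform that implies discrepancy at most $1$. Uniformly random systems meet it at the optimal size $n=\Theta(m\log m)$. Then we prove a structure theorem that needs no hypothesis. From every set system one can discard $O(\varepsilon^{-1}m\log^6 n)$ elements and choose $O(m\log n)$ integer linear forms on the others, so that each $y$ with entries in $[\varepsilon,1-\varepsilon]$ on which these forms are integral can be rounded to a $0/1$ vector with no error on any set. The proofs are non-constructive.
\end{abstract}

\section{Introduction}

A system of $m\ge1$ sets on $n\ge 2$ elements is described by its \emph{incidence matrix} $A\in\{0,1\}^{m\times n}$, with columns $A^1,\dots,A^n$. Its \emph{discrepancy} is
\[
 \disc(A):=\min_{x\in\{-1,1\}^n}\|Ax\|_\infty .
\]
Spencer~\cite{Spe} proved that $\disc(A)=O(\sqrt m)$. If no element lies in more than $t$ sets, then Beck and Fiala~\cite{BF} give the bound $2t-1$ and Banaszczyk~\cite{Ban} gives $O(\sqrt{t\log m})$. The conjectured $O(\sqrt t)$ was recently obtained by Guo, Fang and Lu~\cite{GFL}. All these bounds remain valid when elements are removed, so they cannot detect that a system with many elements may have a much better coloring.

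For random systems such colorings do exist. Hoberg and Rothvoss~\cite{HR}, following an approach of Kuperberg, Lovett and Peled~\cite{KLP}, analyzed the Fourier transform of $Ax$ for a random coloring $x$. They proved that a matrix with independent Bernoulli($p$) entries has $\disc(A)\le1$ with high probability if $p\le\frac12$, $n\ge Cm^2\log m$ and $pm\ge C\log n$. Franks and Saks~\cite{FS} treated more general random columns, with $n$ about $m^3$ in their applications. The right order $n\ge Cm\log m$ was reached by Potukuchi~\cite{Pot} for $p=\frac12$ and by Altschuler and Niles-Weed~\cite{ANW} for all $p$. Those two proofs compute a second moment over the choice of $A$, and so they say nothing about a given matrix.

The motivation in~\cite{HR}, however, came from the worst case. The authors wanted a technique that profits from the sets being large, and they proposed to extend theirs to arbitrary set systems. We carry out such an extension. Write $\tn{s}$ for the distance from $s$ to the nearest integer. In each statement, $C$ is a large enough absolute constant.

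\begin{theorem}\label{thm:decay}
Let $A\in\{0,1\}^{m\times n}$ have at most $t\ge1$ ones in each column. If
\begin{equation}\label{eq:decay}
 \sum_{j=1}^n\tn{\ip{A^j}{\theta}}^2\ \ge\ C\log(n)\sum_{i=1}^m\min\big\{t\,\tn{\theta_i}^2,\,1\big\}\qquad\forall\theta\in\R^m,
\end{equation}
then $\disc(A)\le1$.
\end{theorem}

For small multiples of a unit vector, \eqref{eq:decay} says that every set has at least $Ct\log n$ elements. The other values of $\theta$ exclude linear and arithmetic degeneracies. In the Appendix we check that a uniformly random matrix satisfies \eqref{eq:decay} once $n\ge C'm\log m$. This is optimal up to the constant, by the first moment bound in~\cite{HR}. The condition still holds after an adversary deletes one percent of the columns and adds $n$ arbitrary ones.

A general set system need not satisfy \eqref{eq:decay}. Our main result says that, away from the boundary of the cube, all obstructions to exact rounding are captured by a nearly linear number of divisibility conditions. We write $A_\Omega$ for the submatrix with columns in $\Omega$.

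\begin{theorem}[Main theorem]\label{thm:main}
For every $A\in\{0,1\}^{m\times n}$ and $0<\varepsilon\le\frac12$ there are a set $\Omega\subseteq[n]$ and a matrix $B\in\Z^{d\times\Omega}$ with
\[
 n-|\Omega|\le \frac{C}{\varepsilon}\,m\log^6 n\qquad\text{and}\qquad d\le Cm\log n
\]
such that the following holds.
\begin{enumerate}
\item[(i)] The row space of $B$ contains the rows of $A_\Omega$, and every $u$ in it satisfies $\|u\|_\infty^2\le\frac{\varepsilon}{\log^4n}\|u\|_2^2$.
\item[(ii)] For every $y\in[\varepsilon,1-\varepsilon]^\Omega$ with $By\in\Z^d$ there is an $x\in\{0,1\}^\Omega$ with $Bx=By$, and hence with $A_\Omega x=A_\Omega y$.
\end{enumerate}
\end{theorem}

Property (i) keeps (ii) from being vacuous. We will see that it gives, for almost every $x\in\{0,1\}^\Omega$, some $y\in[\frac38,\frac58]^\Omega$ with $By=Bx$. The dependence on $m$ is optimal up to the logarithms, because $d\ge\rk(A_\Omega)$ and because elements of singleton sets have to be discarded.

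To read the theorem as a statement about discrepancy, let $\mu(\delta)$ be the minimum of $\|A(2y-\one)\|_\infty$ over all $y$ that are $0/1$ outside $\Omega$, lie in $[\delta,1-\delta]$ on $\Omega$, and have $By_\Omega\in\Z^d$. Then
\[
 \mu(0)\le\disc(A)\le\mu(\varepsilon).
\]
Both programs have only $O(\varepsilon^{-1}m\log^6n)$ integrality constraints. Here are two consequences that do not mention $B$. The first says that in every set system with enough elements, integer weights on a large part of them can be simulated by proper colorings.

\begin{corollary}\label{cor:weights}
Let $A\in\{0,1\}^{m\times n}$, $q\ge1$ and $n\ge Cqm\log^6n$. There are a set $R$ of at least $n/(Cq)$ elements and a coloring of $[n]\setminus R$ with this property: whenever $w\in\Z^n$ extends the coloring by odd integers from $[-q,q]$, there is an $x\in\{-1,1\}^n$ with $Ax=Aw$.
\end{corollary}

The second says that enough symmetry removes both the discarded elements and the additional rows.

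\begin{corollary}\label{cor:sym}
Let $A\in\{0,1\}^{m\times n}$, and let $G$ be a transitive permutation group on $[n]$ that preserves $\ker A\subseteq\R^n$. Suppose that every nonzero $G$-invariant subspace of $\ker A$ has dimension at least $Cm\log n$. Let $0<\varepsilon\le\frac12$ with $\varepsilon n\ge Cm\log^6n$. Then for every $y\in[\varepsilon,1-\varepsilon]^n$, the system $Ax=Ay$ has a solution in $\{0,1\}^n$ if and only if it has one in $\Z^n$.
\end{corollary}

The closest earlier result is the general theorem of~\cite{KLP}, which concerns constant vectors $y$. It also assumes transitivity. In place of our dimension condition it requires $\ker A$ to be spanned by integer vectors of $\ell_1$-norm at most some $c_3$, and it needs $\varepsilon n$ to exceed $c_3^2m^6$, where $m=\rk(A)$. Unlike our corollary, it also counts the solutions. Theorem~\ref{thm:main} is also related to the structure theorems for subset sums in~\cite{SV,CFP,CHMZ}, which assume that the given numbers or vectors are polynomially dense in a box.

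\section{Overview and Preliminaries}

Let $M\in\Z^{d\times N}$ have rank $d$ and even row sums. For uniform $x\in\{-1,1\}^N$, the vector $D:=\frac12Mx$ is integral, and Fourier inversion gives
\begin{equation}\label{eq:inv}
 \Pr[Mx=0]=\int_{[0,1)^d}\hat D(\theta)\,d\theta,\qquad \hat D(\theta)=\prod_{j=1}^N\cos\big(\pi\ip{M^j}{\theta}\big).
\end{equation}
As in~\cite{HR}, we want the positive spike of $\hat D$ at the origin to outweigh everything else. When $N$ is nearly linear in $d$, the Gaussian approximation of that spike is off by a huge factor, so we never estimate its mass. The plan is as follows.
\begin{enumerate}
\item[(1)] The mass of any spike is at most its height times the mass of the central spike. So it suffices to bound the sum of the heights. This gives Theorem~\ref{thm:decay}.
\item[(2)] The sum of the heights is also small if there are polylogarithmically many disjoint spanning sets of columns whose integer relations form ``short'' lattices. We call such sets \emph{anchors}. Repeated halving then turns anchors into exact roundings.
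\item[(3)] For an arbitrary $A$ we take one random set of columns, keep only its short relations, and let $B$ be the matrix that they define. It turns out that almost every other random set is then an anchor for $B$.
\end{enumerate}

A \emph{$p$-random} subset contains each element independently with probability $p$. For $J\subseteq[n]$ we regard $\R^J$ as a coordinate subspace of $\R^n$, and $u_J$ is the restriction of $u$. We abbreviate $J\cup\{j\}$ to $J+j$. Logarithms are natural unless a base is shown. We use three standard inequalities.

\paragraph{Pr\'ekopa--Leindler (see~\cite{Gar}).} If $f,g,H\ge0$ are integrable on $\R^d$ and $H(\frac{a+b}2)\ge\sqrt{f(a)g(b)}$ for all $a,b$, then $\int H\ge(\int f\int g)^{1/2}$.

\paragraph{Gaussian shifts.} Let $g$ have density proportional to $e^{-\|Tg\|_2^2}$ for an injective linear map $T$, and let $K=-K$. Averaging the density at $\eta+z$ and $\eta-z$ gives
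\begin{equation}\label{eq:shift}
 \Pr[g\in\eta+K]\ge e^{-\|T\eta\|_2^2}\Pr[g\in K].
\end{equation}

\paragraph{Matrix sampling.} Take at most $n$ vectors $v_j\in\R^n$ of length at most $1$ and a $p$-random set $J$ of indices. Put $S:=p\sum_jv_jv_j^T$ and $\ell:=200\log n$. With probability at least $1-n^{-9}$,
\begin{equation}\label{eq:sample}
 \tfrac12S-\tfrac\ell2I\ \preceq\ \sum_{j\in J}v_jv_j^T\ \preceq\ \tfrac32S+\tfrac\ell2I .
\end{equation}
This is the matrix Bernstein inequality~\cite{Tro} applied after conjugating with $(S+\ell I)^{-1/2}$. The centered summands and their total variance then have norm at most $1/\ell$.

\section{Properties of short lattices}

Lattices need not have full rank. The determinant and the dual $L^*$ are taken inside $\spn L$, and $\det\{0\}=1$. A sublattice $L'\subseteq L$ is \emph{primitive} if $L'=L\cap\spn L'$. We write $L/L'$ for the projection of $L$ orthogonal to $L'$, which is again a lattice. The map $F\mapsto L\cap F^\perp$ is a bijection between the primitive sublattices of $L^*$ and those of $L$, and
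\begin{equation}\label{eq:dual}
 \det(L\cap F^\perp)=\det L\cdot\det F .
\end{equation}

Call $L$ \emph{$\alpha$-short} if every sublattice $F\subseteq L^*$ has $\det F\ge\alpha^{-\rk F}$. For instance, $\Z^J$ is $1$-short, and a vector of length at most $\alpha$ generates an $\alpha$-short lattice. The next lemma belongs to the theory of the canonical filtration of Stuhler and Grayson~\cite{Gra}.

\begin{lemma}\label{lem:short}
Let $L$ be a lattice.
\begin{enumerate}
\item[(i)] $L$ is $\alpha$-short if and only if $\det L\le\alpha^{\rk L-\rk L'}\det L'$ for all sublattices $L'\subseteq L$.
\item[(ii)] If $L$ is $\alpha$-short, a linear map $T$ has norm at most $\kappa$ on $\spn L$, and $TL$ is a lattice, then $TL$ is $\alpha\kappa$-short.
\item[(iii)] If $L'\subseteq L$ and $L/L'$ are both $\alpha$-short, then so is $L$.
\item[(iv)] $L$ has an $\alpha$-short sublattice $L'$ that contains all other ones. It is primitive, and $L/L'$ has no nonzero $\alpha$-short sublattice.
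\end{enumerate}
\end{lemma}
\begin{proof}
In (i), both conditions only need to be checked for primitive sublattices, where they agree by \eqref{eq:dual}. For (ii), the adjoint of $T$ embeds $(TL)^*$ into $L^*$, and it multiplies the determinant of a sublattice $F$ by at most $\kappa^{\rk F}$.

For (iii), take $F\subseteq L^*$. Let $F_1:=F\cap(L')^\perp\subseteq(L/L')^*$, and let $F_2\subseteq(L')^*$ be the projection of $F$ onto $\spn L'$. Then $\det F=\det F_1\det F_2$ and $\rk F=\rk F_1+\rk F_2$.

For (iv), let $L_1,L_2\subseteq L$ be $\alpha$-short. Since $(L_1+L_2)/L_1$ is a projection of $L_2$, the sum $L_1+L_2$ is $\alpha$-short by (ii) and (iii). So there is a largest $\alpha$-short sublattice. The remaining claims follow from (iii) and maximality.
\end{proof}

The reverse Minkowski theorem of Regev and Stephens-Davidowitz~\cite{RS} states the following. If all sublattices of a lattice $F\subseteq\R^n$ have determinant at least $1$, then $\sum_{w\in F}e^{-\pi s^2\|w\|_2^2}\le\frac32$ for $s=10(\log n+2)$. We apply it to $\alpha L^*$ and raise each term to the fourth power. For every $\alpha$-short $L\subseteq\R^n$ this gives
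\begin{equation}\label{eq:rm}
 \sum_{w\in L^*}e^{-\beta\|w\|_2^2}\le\frac{17}{16}\qquad\text{whenever }\beta\ge400\pi\alpha^2(\log n+2)^2 .
\end{equation}

\section{Dominance of the central spike}

Let $M$ be as in \eqref{eq:inv}. A \emph{cell} is a nonempty set of the form
\[
 P=\big\{\theta\in\R^d:\ |\ip{M^j}{\theta}-z_j|<\tfrac12\ \ \forall j\big\},\qquad z\in\Z^N .
\]
The cells are bounded and convex, and they are the components of $\{\hat D\ne0\}$. The \emph{central cell} $P_0$ is the one with $z=0$. A \emph{side cell} is one that is not an integer translate of $P_0$. The \emph{height} of $P$ is $h(P):=\max_{\theta\in P}|\hat D(\theta)|$.

\begin{lemma}\label{lem:spike}
Every cell satisfies $\int_P|\hat D|\le h(P)\int_{P_0}\hat D$.
\end{lemma}
\begin{proof}
For real $a,b$ we have
\[
 \cos a\cos b=\cos^2\tfrac{a-b}2-\sin^2\tfrac{a+b}2\le\cos^2\tfrac{a-b}2\,\cos^2\tfrac{a+b}2 .
\]
Let $\theta,\theta'\in P$, so that $\frac{\theta-\theta'}2\in P_0$ and $\frac{\theta+\theta'}2\in P$. Take $a=\pi(\ip{M^j}{\theta}-z_j)$ and $b=\pi(\ip{M^j}{\theta'}-z_j)$, whose cosines are positive, and multiply over $j$. This yields
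\[
 \sqrt{|\hat D(\theta)|\,|\hat D(\theta')|}\le\hat D\big(\tfrac{\theta-\theta'}2\big)\,\big|\hat D\big(\tfrac{\theta+\theta'}2\big)\big|\le h(P)\,\hat D\big(\tfrac{\theta-\theta'}2\big).
\]
Now apply Pr\'ekopa--Leindler with $f=|\hat D|1_P$, $g(\theta)=f(-\theta)$ and $H=h(P)\hat D1_{P_0}$.
\end{proof}

To add up the heights we use a random point that is likely to land near any high spike. Define
\[
 \Phi(\theta):=\sum_{j=1}^N\tn{\ip{M^j}{\theta}}^2,\qquad K:=\big\{\theta:\ |\ip{M^j}{\theta}|\le\tfrac1{30}\ \ \forall j\big\}.
\]

\begin{lemma}\label{lem:crit}
Let $M\in\Z^{d\times N}$ have rank $d$ and even row sums. Suppose that some random vector $\xi\in\R^d$ satisfies
\begin{equation}\label{eq:crit}
 \Pr[\xi\in\theta+K+\Z^d]\ge\tfrac23\,e^{-2\Phi(\theta)}\qquad\forall\theta\in\R^d .
\end{equation}
Then $Mx=0$ for some $x\in\{-1,1\}^N$.
\end{lemma}
\begin{proof}
In each cell $P$ choose a maximizer $\theta_P$ of $|\hat D|$, consistently under integer translations. For $\xi\in\R^d$ let $s(\xi)$ be the sum of $\sqrt{h(P)}$ over all side cells with $\theta_P\in\xi+K$.

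We claim that $s(\xi)\le1$. Let $a$ be the number of $j$ for which $\ip{M^j}{\xi}$ is within $\frac1{30}$ of $\Z+\frac12$. At most $2^a$ cells meet $\xi+K$. On $\xi+K$ we have $|\hat D|\le(\frac{2\pi}{30})^a\le4^{-a}$, which proves the claim. Moreover, $s(\xi)=0$ if $\xi\in K+\Z^d$, because $K+K\subseteq P_0$. Hence \eqref{eq:crit} with $\theta=0$ gives $\E[s(\xi)]\le\frac13$.

From $|\cos\pi u|\le\exp(-\frac{\pi^2}2\tn{u}^2)$ we get $\sqrt{h(P)}\le e^{-2\Phi(\theta_P)}$. Summing over one side cell from each translation class,
\[
 \sum_Ph(P)\le\frac32\sum_P\sqrt{h(P)}\,\Pr[\xi\in\theta_P+K+\Z^d]\le\frac32\E[s(\xi)]\le\frac12 .
\]
By \eqref{eq:inv} and Lemma~\ref{lem:spike}, $\Pr[Mx=0]\ge\frac12\int_{P_0}\hat D>0$.
\end{proof}

\section{Bounding the side spikes}

We verify \eqref{eq:crit} in two situations.

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
We may assume that $t$ is an integer with $t\le m$. By \eqref{eq:decay}, $A$ has rank $m$, so $m\le n$. As in~\cite{HR} we repair the parities: let $M$ consist of $A$ together with the unit column $e_i$ for each set $i$ of odd size. A coloring with $Mx=0$ gives $\disc(A)\le1$.

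Let $\xi:=\zeta+g$ with independent summands. The coordinates of $\zeta$ are independent. Each is set to $0$ with probability $1-\frac1{10m}$ and is otherwise uniform in $\{0,\frac1t,\dots,\frac{t-1}t\}$. The density of $g$ is proportional to $e^{-\beta t\|g\|_2^2}$, where $\beta:=900\log(40n)$. Each $\ip{M^j}{g}$ has variance at most $\frac1{2\beta}$, so $\Pr[g\notin K]\le4ne^{-\beta/900}=0.1$.

Fix $\theta\in[-\frac12,\frac12]^m$ and put $a:=\sum_i\min\{t\theta_i^2,1\}$. If $t\theta_i^2>1$, let $z_i$ be a multiple of $\frac1t$ closest to $\theta_i$. Otherwise let $z_i:=0$. Then $z$ has at most $a$ nonzero entries, and $t\|\theta-z\|_2^2\le a$. By \eqref{eq:shift},
\[
 \Pr[\xi\in\theta+K+\Z^m]\ge\Pr[\zeta\in z+\Z^m]\cdot\Pr[g\in\theta-z+K]\ge0.9\,(10mt)^{-a}\cdot0.9\,e^{-\beta a}.
\]
Since $\Phi(\theta)\ge Ca\log n$, Lemma~\ref{lem:crit} applies.
\end{proof}

For the second situation, let $\Omega\subseteq[n]$, $B\in\Z^{d\times\Omega}$ and $\alpha\ge1$. A set $J\subseteq\Omega$ is an \emph{$\alpha$-anchor} for $B$ if
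\begin{enumerate}
\item[(A1)] $B\Z^J=\Z^d$;
\item[(A2)] $\|u\|_\infty\le\|u_J\|_2$ for all $u$ in the row space of $B$;
\item[(A3)] the lattice $\Z^J\cap\ker B$ is $\alpha$-short.
\end{enumerate}
From now on put $\beta:=400\pi\alpha^2(\log n+2)^2$ and $r:=\lceil5\beta\rceil$. The next lemma is in the spirit of the theorem of Alon, Linial and Meshulam~\cite{ALM} on unions of bases of $\mathbb{F}_p^d$.

\begin{lemma}\label{lem:halve}
Let $J_1,\dots,J_r$ be disjoint $\alpha$-anchors for $B$. Form $M$ by taking each column of $B$ zero, one or two times, and each column of an anchor at least once. If $M$ has even row sums, then $Mx=0$ for some sign vector $x$.
\end{lemma}
\begin{proof}
Consider one anchor $J=J_i$. Let $L:=\Z^J\cap\ker B$ and $\Phi_i(\theta):=\sum_{j\in J}\tn{\ip{B^j}{\theta}}^2$. The dual $L^*$ is the orthogonal projection of $\Z^J$ onto $\ker B_J$. So for each $w\in L^*$ we can fix $\zeta_w\in\R^d$ with $B_J^T\zeta_w\in w+\Z^J$.

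Draw $w\in L^*$ with probability proportional to $e^{-\beta\|w\|_2^2}$. Independently draw $g$ with density proportional to $e^{-\beta\|B_J^Tg\|_2^2}$, and put $\xi_i:=\zeta_w+g$. By (A2), every $\ip{B^j}{g}$ has variance at most $\frac1{2\beta}$. Hence $\Pr[g\notin K]\le2ne^{-\beta/900}\le0.1$.

Given $\theta$, choose $v\in B_J^T\theta+\Z^J$ with $\|v\|_2^2=\Phi_i(\theta)$. Decompose it orthogonally as $v=w+B_J^T\eta$ with $w\in\ker B_J$. Then $w\in L^*$ and $B_J^T(\theta-\eta-\zeta_w)\in\Z^J$. By (A1) this means $\theta\in\zeta_w+\eta+\Z^d$. Using (A3), \eqref{eq:rm} and \eqref{eq:shift},
\[
 \Pr[\xi_i\in\theta+K+\Z^d]\ge\tfrac{16}{17}e^{-\beta\|w\|_2^2}\cdot0.9\,e^{-\beta\|B_J^T\eta\|_2^2}\ge0.8\,e^{-\beta\Phi_i(\theta)} .
\]

Finally let $\xi:=\xi_i$ for a uniform $i\in[r]$. As $\sum_i\Phi_i\le\Phi$, at least $90\%$ of the indices have $\beta\Phi_i(\theta)\le10\beta\Phi(\theta)/r\le2\Phi(\theta)$. Thus \eqref{eq:crit} holds.
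\end{proof}

\section{From halving to exact rounding}

We now round bit by bit, following Lov\'asz, Spencer and Vesztergombi~\cite{LSV}. We have no useful bound on the number of bits, so the same anchors must serve in all rounds except the last two.

\begin{lemma}\label{lem:round}
Let $R$ be a union of $3r$ disjoint $\alpha$-anchors for $B$. Suppose that $y\in[0,1]^\Omega$ equals $\frac12$ on $R$ and that $b:=By$ is integral. Then $b=Bx$ for some $x\in\{0,1\}^\Omega$.
\end{lemma}
\begin{proof}
Split $R$ into $R_1,R_2,R_3$, each a union of $r$ anchors. For a large integer $s$, round the coordinates outside $R$ down to multiples of $2^{-s}$. This changes $By$ by $2^{-s}$ times an integer vector whose norm is bounded independently of $s$. By (A1), we can undo the change by adding $2^{-s}\gamma$ to $y$, where $\gamma\in\Z^{R_3}$ is also bounded independently of $s$. So we may assume that $y\in2^{-s}\Z^\Omega$, that $y=\frac12$ on $R_1\cup R_2$, and that $|y_j-\frac12|\le\frac18$ on $R_3$.

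For $i=s,s-1,\dots,1$ we move $y$ from $2^{-i}\Z^\Omega$ to $2^{-(i-1)}\Z^\Omega$, keeping $By=b$. Let $O$ be the set of $j$ for which $2^iy_j$ is odd, and let $R':=R_{\min\{i,3\}}$. As $B(2^iy)=2^ib$ is even, so is the sum of the columns in $O$. Apply Lemma~\ref{lem:halve}, taking the columns in $O$ once and those in $R'\setminus O$ twice. We obtain $\gamma\in\ker B$ with entries $\pm1$ on $O$, entries in $\{0,\pm2\}$ on $R'\setminus O$, and zeros elsewhere. Replace $y$ by $y+2^{-i}\gamma$.

The new vector lies in $2^{-(i-1)}\Z^\Omega$. It lies in $[0,1]^\Omega$ provided that the old one had $0<y_j<1$ on $R'$. For $i\ge3$ this holds because $|y_j-\frac12|\le\frac18+\sum_{l\ge4}2^{1-l}=\frac38$ on $R_3$. For $i\le2$ it holds because the coordinates in $R_i$ have not moved yet. After the round $i=1$, the vector is integral.
\end{proof}

To make $y$ equal to $\frac12$ on $R$, we need the other coordinates to compensate. The next lemma allows this. Its proof is the usual sampling argument for subspaces of $\ell_1$~\cite{Tal}.

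\begin{lemma}\label{lem:l1}
Let $U\subseteq\R^\Omega$ be a subspace on which $\|u\|_\infty^2\le\lambda\|u\|_2^2$, and let $R\subseteq\Omega$ be $\sigma$-random with $\sigma\ge\lambda\log n$. With probability at least $\frac12$ we have $\|u_R\|_1\le C_0\sigma\|u\|_1$ for all $u\in U$. Here $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $U$. Then $\sum_j\Pi_{ij}^2=\Pi_{ii}\le\lambda$ and $|\Pi_{ij}|\le\lambda$. Let $v$ have independent random signs on $R$ and zeros elsewhere. Take suprema over $u\in U$ with $\|u\|_1\le1$. Symmetrization and the contraction principle~\cite{LT} give
\[
 \E\sup_u\|u_R\|_1\le\sigma+4\E\sup_u|\ip vu|\le\sigma+4\E\|\Pi v\|_\infty .
\]
Each entry of $\Pi v$ is a sum of independent centered terms bounded by $\lambda$, with total variance at most $\sigma\lambda$. Bernstein's inequality gives $\E\|\Pi v\|_\infty=O(\sqrt{\sigma\lambda\log n}+\lambda\log n)=O(\sigma)$. Now use Markov's inequality.
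\end{proof}

\section{Finding anchors in an arbitrary set system}\label{sec:anchors}

Fix $A\in\{0,1\}^{m\times n}$ and assume that $n$ is large. For $J\subseteq[n]$ let $\Gamma_J:=\Z^J\cap\ker A$. Let $N(J)$ be the largest $2$-short sublattice of $\Gamma_J$, and let $Q_J$ be the orthogonal projection of $\R^n$ onto $N(J)^\perp$. Note that $N(J)$ grows with $J$.

We say that an element $j$ is \emph{tied} to $J$ if there is a $\gamma\in\Z^J$ with
\[
 A\gamma=A^j\qquad\text{and}\qquad\|Q_J\gamma\|_2\le1 .
\]
Elements of $J$ are tied to $J$, and being tied is preserved when $J$ grows. For any such $\gamma$ we have $\|Q_J(e_j-\gamma)\|_2\le2$. So $N(J)+\Z(e_j-\gamma)$ is $2$-short by Lemma~\ref{lem:short}(iii), and therefore
\begin{equation}\label{eq:tied}
 e_j-\gamma\in N(J+j).
\end{equation}

\subsection{Discarding elements}

Put $k:=m(1+\log_2n)$.

\begin{lemma}\label{lem:discard}
Every $J$ satisfies $|J|-\rk N(J)\le k$. For each $0<p<1$ there is a set $\Omega$ with $n-|\Omega|\le2k/p$ such that every $j\in\Omega$ is tied to a $p$-random subset of $\Omega$ with probability at least $\frac12$.
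\end{lemma}
\begin{proof}
Define
\[
 f(J):=\min_{L\subseteq\Gamma_J}\big(|J|-\rk L+2\log_2\det L\big),
\]
where $L$ ranges over sublattices. Since $(\det L)^2$ is a positive integer, the minimum exists and is nonnegative. By \eqref{eq:dual} and Hadamard's inequality, applied to a maximal independent set of rows of $A_J$, we have $\det\Gamma_J\le n^{m/2}$. Hence $f(J)\le k$. A minimizer is $\sqrt2$-short by Lemma~\ref{lem:short}(i), so it lies in $N(J)$. This proves the first claim.

Let $j\notin J$. We show that $f(J+j)\ge f(J)$, and that $f(J+j)\ge f(J)+1$ if $j$ is not tied to $J$. Let $L$ be a minimizer for $J+j$, and put $L_0:=L\cap\Z^J$. If $L=L_0$, then $f(J+j)\ge f(J)+1$.

Otherwise $L=L_0+\Z v$ with $v_j\ge1$. Then $\det L=\delta\det L_0$, where $\delta\ge v_j$ is the distance from $v$ to $\spn L_0$. Using $L_0$ as a candidate for $J$ gives $f(J)\le f(J+j)$. It remains to see that $j$ is tied to $J$ in this case. Since $L$ is $\sqrt2$-short, $\delta\le\sqrt2$. So $v=e_j-\gamma$ for some $\gamma\in\Z^J$ within distance $1$ of $\spn L_0$. Every $L'\subseteq L_0$ of smaller rank than $L_0$ satisfies
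\[
 \det L_0\le\det L\le(\sqrt2)^{\rk L_0+1-\rk L'}\det L'\le2^{\rk L_0-\rk L'}\det L' .
\]
Thus $L_0$ is $2$-short, so $L_0\subseteq N(J)$, and $j$ is tied to $J$.

Start with $\Omega=[n]$ and delete elements that violate the conclusion, one at a time. Let $J$ be a $p$-random subset of the current $\Omega$. Each deletion lowers $\E[f(J)]\in[0,k]$ by at least $p/2$, so there are at most $2k/p$ deletions.
\end{proof}

Let $0<\rho<1$ be a parameter. Define $\rho_1\ge\rho/2$ by $(1-\rho_1)^2=1-\rho$, and take $\Omega$ from Lemma~\ref{lem:discard} with $p:=\rho_1/\lceil10\log_2n\rceil$. Then
\begin{equation}\label{eq:omega}
 n-|\Omega|=O(\rho^{-1}m\log^2n).
\end{equation}
A $\rho_1$-random subset of $\Omega$ can be coupled to contain $\lceil10\log_2n\rceil$ independent $p$-random ones. So with probability at least $1-n^{-9}$, all elements of $\Omega$ are tied to it.

\subsection{Passing from one random set to another}

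We generate a $\rho$-random set $J\subseteq\Omega$ as the union of two independent $\rho_1$-random sets $J^1$ and $J^2$. If every $j\in\Omega$ is tied to $J^1$, choose witnesses $\gamma^j\in\Z^{J^1}$ that depend only on $J^1$. Define the linear map $\pi_J:\R^\Omega\to\R^J$ by $\pi_Je_j:=\gamma^j$. It sends integer vectors to integer vectors and satisfies $A\pi_J=A$ on $\R^\Omega$. By \eqref{eq:tied},
\begin{equation}\label{eq:pi}
 e_j-\pi_Je_j\in N(J+j)\qquad\text{and}\qquad\|Q_J\pi_Je_j\|_2\le1\qquad\forall j\in\Omega .
\end{equation}
In particular $x-\pi_Jx\in N(J)$ for $x\in\Z^J$, so $Q_J\pi_J=Q_J$ on $\R^J$.

The columns of $Q_J\pi_J$ are short, but many of them could point in the same direction. The next lemma rules this out on a fresh random set. The reason is that it does not happen on $J^2$, which is just as random. Put $\kappa:=\sqrt{8+4\ell}=O(\sqrt{\log n})$.

\begin{lemma}\label{lem:norm}
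Let $J,J'$ be independent $\rho$-random subsets of $\Omega$. With probability at least $1-4n^{-9}$, the map $\pi_J$ is defined and $Q_J\pi_J$ has norm at most $\kappa$ on $\R^{(J\cup J')+j}$ for every $j\in\Omega$.
\end{lemma}
\begin{proof}
Condition on a set $J^1$ for which $\pi_J$ is defined. The vectors $v_j:=Q_{J^1}\gamma^j$ are now fixed and have length at most $1$. Apply \eqref{eq:sample} to $J^2$ and to the two halves of $J'$. Except with probability $3n^{-9}$,
\[
 \sum_{j\in J'}v_jv_j^T\preceq3S+\ell I\preceq6\sum_{j\in J^2}v_jv_j^T+4\ell I .
\]
Multiply by $Q_J$ on both sides. For all $j$ we have $Q_Jv_j=Q_J\pi_Je_j$, and for $j\in J^2$ this equals $Q_Je_j$. So the right side becomes at most $(6+4\ell)I$. Hence the squared norm of $Q_J\pi_J$ on $\R^{J'}$ is at most $6+4\ell$. On $\R^J$ and on $\R e_j$ it is at most $1$, and the three bounds add up to $\kappa^2$.
\end{proof}

\subsection{The matrix $B$}

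\begin{lemma}\label{lem:lift}
There is a matrix $B\in\Z^{d\times\Omega}$ with $d\le k$ and $\ker B\subseteq\ker A_\Omega$ such that a $\rho$-random $J\subseteq\Omega$ has the following properties with probability at least $1-8n^{-9}$.
\begin{enumerate}
\item[(i)] Every $j\in\Omega$ is tied to $J$, and $N(J+j)\subseteq\ker B$.
\item[(ii)] $J$ is a $2\kappa^2$-anchor for $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
By averaging, we can fix a set $J_0$ and its map $\pi_0:=\pi_{J_0}$ so that, with probability at least $1-8n^{-9}$ over $J$, the conclusion of Lemma~\ref{lem:norm} holds for both $(J_0,J)$ and $(J,J_0)$. Let $N_0\supseteq N(J_0)$ be the largest $2\kappa$-short sublattice of $\Gamma_{J_0}$, and let $Q_0$ be the orthogonal projection onto $N_0^\perp$. Define
\[
 \Lambda:=\{x\in\Z^\Omega:\ \pi_0x\in N_0\},\qquad\Lambda_H:=\Lambda\cap\Z^H\quad\text{for }H\subseteq\Omega .
\]
As $A\pi_0=A$, we have $\Lambda\subseteq\ker A$. On $\Z^{J_0}$ the map $\pi_0$ is the identity modulo $N_0$. Therefore $N_0\subseteq\Lambda$ and $\Z^\Omega/\Lambda\cong\Z^{J_0}/N_0$. Since $N_0$ is primitive, this group is free, of some rank $d\le k$. Let $B:\Z^\Omega\to\Z^d$ be a surjection with kernel $\Lambda$. We prove (i) and (ii) for every $J$ as above.

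All elements are tied to $J$ because $\pi_J$ is defined. The map $Q_0\pi_0=Q_0Q_{J_0}\pi_0$ has norm at most $\kappa$ on $\R^{J+j}$. By Lemma~\ref{lem:short}(ii), it sends $N(J+j)$ to a $2\kappa$-short sublattice of $\Gamma_{J_0}/N_0$. By Lemma~\ref{lem:short}(iv), that sublattice is zero. Hence $N(J+j)\subseteq\Lambda$, which proves (i). Together with \eqref{eq:pi} we obtain
\begin{equation}\label{eq:inLambda}
 N(J)\subseteq\Lambda\qquad\text{and}\qquad x-\pi_Jx\in\Lambda\quad\forall x\in\Z^\Omega .
\end{equation}
Thus $B\Z^J=B\Z^\Omega=\Z^d$, which is (A1). A vector $u$ in the row space of $B$ is orthogonal to $\Lambda$. So $u_j=\ip{u}{\pi_Je_j}=\ip{u_J}{Q_J\pi_Je_j}$, and (A2) follows from \eqref{eq:pi}.

For (A3) we go from $J_0$ to $J$ through $H:=J_0\cup J$. For $x\in\Z^H$ we have $x-\pi_0x\in\Lambda_H$, and for $x\in\Lambda_H$ we have $Q_0\pi_0x=0$. It follows that
\[
 \Lambda_H/N_0=(Q_0-Q_0\pi_0)\,\Z^H .
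\]
The map on the right has norm at most $1+\kappa\le2\kappa$ on $\R^H$. So $\Lambda_H$ is $2\kappa$-short by Lemma~\ref{lem:short}(ii) and (iii). Next, $\pi_J$ maps $\Lambda_H$ into $\Lambda_J$ by \eqref{eq:inLambda}, and $Q_J\pi_J=Q_J$ on $\Lambda_J$. Hence
\[
 \Lambda_J/N(J)=Q_J\pi_J\,\Lambda_H .
\]
This lattice is $2\kappa^2$-short by Lemma~\ref{lem:short}(ii). By (iii), so is $\Lambda_J$.
\end{proof}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For bounded $n$ we can take $\Omega=\emptyset$, so let $n$ be large. Put $\alpha:=2\kappa^2=O(\log n)$, so that $r=O(\log^4n)$. These parameters do not depend on $\rho$. Set $\rho:=c\varepsilon/\log^4n$, with a constant $0<c\le\frac12$ so small that $\sigma:=3r\rho$ satisfies $\max\{C_0,1\}\sigma\le\varepsilon$. Take $\Omega$ and $B$ from Section~\ref{sec:anchors}. The size bounds follow from \eqref{eq:omega} and Lemma~\ref{lem:lift}.

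Let $U$ be the row space of $B$. It contains the rows of $A_\Omega$, because $\ker B\subseteq\ker A_\Omega$. Fix $u\in U$. By Markov's inequality and Lemma~\ref{lem:lift}, some anchor $J$ has $\|u_J\|_2^2\le2\rho\|u\|_2^2$. By (A2), $\|u\|_\infty^2\le2\rho\|u\|_2^2$. This proves (i).

Form disjoint sets $J_1,\dots,J_{3r}$ by treating the elements of $\Omega$ independently and placing each in $J_i$ with probability $\rho$. Every $J_i$ is $\rho$-random, and their union $R$ is $\sigma$-random. By Lemmas~\ref{lem:lift} and~\ref{lem:l1}, there is an outcome in which all $J_i$ are $\alpha$-anchors and $\|u_R\|_1\le\varepsilon\|u\|_1$ on $U$. As $\varepsilon\le\frac12$, the latter implies $\|u_R\|_1\le2\varepsilon\|u_{\Omega\setminus R}\|_1$.

Now let $y\in[\varepsilon,1-\varepsilon]^\Omega$ with $By\in\Z^d$, and put $v:=(y-\frac12\one)_R$. Every $u\in U$ satisfies
\[
 |\ip uv|\le\tfrac12\|u_R\|_1\le\varepsilon\|u_{\Omega\setminus R}\|_1 .
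\]
By the separating hyperplane theorem, $Bv=Bw$ for some $w\in[-\varepsilon,\varepsilon]^{\Omega\setminus R}$. The vector $y-v+w$ lies in $[0,1]^\Omega$, equals $\frac12$ on $R$, and has the same image under $B$ as $y$. Lemma~\ref{lem:round} gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
Apply Theorem~\ref{thm:main} with $\varepsilon:=\frac1{4q}$, so that $|\Omega|\ge n/2$. Let $U$ be the row space of $B$, and let $\Pi$ be the orthogonal projection onto $U$. Lemma~\ref{lem:l1} with $\sigma:=1/(8C_0q)$ and a Chernoff bound give a set $R\subseteq\Omega$ with $|R|\ge\sigma n/4$ and $\|u_R\|_1\le\frac1{8q}\|u\|_1$ on $U$.

For uniform $x^0\in\{0,1\}^\Omega$ put $y^0:=\frac12\one+\Pi(x^0-\frac12\one)$. Then $By^0=Bx^0$. The rows of $\Pi$ have squared length at most $\log^{-4}n$. So by Hoeffding's inequality, $y^0\in[\frac38,\frac58]^\Omega$ with probability $1-o(1)$. Fix such an $x^0$. Color $\Omega\setminus R$ by $2x^0-\one$, and color $[n]\setminus\Omega$ arbitrarily.

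Given an extension $w$, write $w_\Omega=2z-\one$ with $z\in\Z^\Omega$. Then $z-x^0$ is supported on $R$, with entries of absolute value at most $q$. By separation, $B(z-x^0)=Bv$ for some $v$ with $\|v\|_\infty\le\frac18$. Theorem~\ref{thm:main}(ii), applied to $y^0+v$, gives $x'\in\{0,1\}^\Omega$ with $Bx'=Bz$. Hence $A_\Omega x'=A_\Omega z$. Take $x:=2x'-\one$ on $\Omega$ and $x:=w$ elsewhere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sym}]
We follow the construction in the proof of Theorem~\ref{thm:main}. Suppose that Lemma~\ref{lem:discard} deletes an element. By transitivity, all elements then violate its conclusion at the start. They continue to do so as $\Omega$ shrinks, so all of them are deleted. This contradicts $n-|\Omega|<n$. Hence $\Omega=[n]$.

If all elements are tied to $J$, let $W(J)$ be the orthogonal complement of $\sum_jN(J+j)$. Otherwise let $W(J):=\{0\}$. By \eqref{eq:tied}, a vector $u\in W(J)$ is determined by $u_J$, which is orthogonal to $N(J)$. So $\dim W(J)\le k$.

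For $\rho$-random $J$, let $T$ be the expected orthogonal projection onto $W(J)$, compressed to $\ker A$. It is positive semidefinite, has trace at most $k$, and commutes with $G$. Its eigenspaces are $G$-invariant, so they have dimension at least $4k$. Therefore $\|T\|\le\frac14$.

By Lemma~\ref{lem:lift}(i), the row space $U$ of $B$ lies in $W(J)$ with probability more than $\frac12$. A unit vector $u\in U\cap\ker A$ would thus have $\ip u{Tu}>\frac12$. So $U\cap\ker A=\{0\}$. As $U$ contains the row space of $A$, we conclude that $\ker B=\ker A$. If now $Ay=Az$ with $z\in\Z^n$, then $By=Bz\in\Z^d$, and Theorem~\ref{thm:main}(ii) applies. The converse is trivial.
\end{proof}

\section{Open problems and conjectures}

Lemma~\ref{lem:crit} is a union bound over the side spikes, and this costs a factor $\log n$. For that reason our argument does not give the Fourier proof of Spencer's theorem that is asked for in~\cite{HR}. Removing the factor would seem to require cancellation between spikes.

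\begin{question}
Does Theorem~\ref{thm:decay} remain true if $\log n$ is replaced by $\log(2t)$?
\end{question}

We did not optimize the logarithms in the main theorem.

\begin{question}
For $\varepsilon=\frac14$, is it enough to discard $O(m\log n)$ elements in Theorem~\ref{thm:main}, if $\log^4 n$ in (i) is replaced by $\log n$?
\end{question}

The matrix $B$ is defined through short sublattices, which we do not know how to compute efficiently.

\begin{question}
Can a set $\Omega$ and a matrix $B$ as in Theorem~\ref{thm:main} be found in polynomial time?
\end{question}

\section{Appendix}

The following lemma shows that uniformly random matrices satisfy \eqref{eq:decay} with $t=m$ once $n\ge C'm\log m$. The same then holds after any $n/64$ columns are deleted and up to $n$ arbitrary columns are added.

\begin{lemma}
Let $A\in\{0,1\}^{m\times n}$ be uniform, with $m\ge2$ and $n\ge Cm\log m$. With probability at least $1-e^{-n/C}$, for every $\theta\in\R^m$ at least $n/32$ columns satisfy
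\[
 \tn{\ip{A^j}{\theta}}^2\ge\frac{1}{2^{12}m}\sum_{i=1}^m\min\{m\tn{\theta_i}^2,1\}.
\]
\end{lemma}
\begin{proof}
We may assume $0\neq\theta\in[-\frac12,\frac12]^m$. Put $\tau:=\min\{\|\theta\|_2,\frac18\}$. The right side above is at most $(\tau/8)^2$.

If some $|\theta_i|\ge\tau/2$, let $S:=\{i\}$. Otherwise choose $S\subseteq[m]$ with $\tau/2\le\|\theta_S\|_2\le\tau$. Flipping the bits in $S$ of a uniform $a\in\{0,1\}^m$ changes $\ip a\theta$ by a random signed sum $Y=\sum_{i\in S}\pm\theta_i$. In the first case $\tn Y\ge\tau/2$ always. In the second, Paley--Zygmund gives $\Pr[|Y|\ge\tau/4]\ge\frac3{16}$, and Chebyshev gives $\Pr[|Y|>\frac12]\le\frac1{16}$. In both cases $\Pr[\tn Y\ge\tau/4]\ge\frac18$. The flipped vector is again uniform, so
\[
 \Pr[\tn{\ip a\theta}\ge\tau/8]\ge\tfrac1{16}.
\]

Consider the events $\{a:\tn{\ip a\theta}\ge s\}$ with $\theta\in[-\frac12,\frac12]^m$ and $s\in[0,\frac12]$. Their trace on $N$ given points is determined by the position of $(\theta,s)$ relative to $O(Nm)$ hyperplanes in $\R^{m+1}$. So there are at most $(O(Nm))^{m+1}$ traces, and the VC dimension is $O(m\log m)$. By the uniform convergence theorem~\cite{VC}, with the stated probability the frequency of every such event among the columns is within $\frac1{32}$ of its probability.
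\end{proof}

\end{document}
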